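# A sharp solvability threshold and a Newton method for the management equilibrium model with Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the management equilibrium model, a mixed horizontal linear complementarity problem, when its two coefficient matrices are Gaussian perturbations of one well-conditioned matrix with randomly signed columns and its right-hand side is Gaussian. Monotonicity is not assumed. For square models we identify an explicit noise parameter $\tau$ whose critical value is exactly 1. If $\tau$ is below 1 by a fixed margin, then, except with probability exponentially small in the dimension $n$, there is exactly one solution, and a global error bound holds with a constant independent of $n$. With probability $1-O(1/n)$, a Newton method started at the origin finds this solution exactly after $O(\log\log n)$ linear solves. If $\tau$ is above 1 by a fixed margin and the two perturbations do not have correlation $+1$, a solution exists only with exponentially small probability, although the expected number of solutions is still one.

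**Keywords**—Management equilibrium model; random complementarity problem; sharp threshold; global error bound; Newton method

## I. INTRODUCTION

Given $M,N\in R^{m\times n}$, $Q\in R^{m\times l}$ and $q\in R^m$, the management equilibrium model asks for $x,y\in R^n$ and $z\in R^l$ with

$$x\ge0,\quad y\ge0,\quad x^Ty=0,\quad Mx-Ny=Qz+q. \tag{1}$$

It contains the linear complementarity problem (LCP) and the absolute value equation, and it describes many economic and engineering equilibria [2,3].

Zhang [1] studied (1) without structural assumptions on the matrices. Following the error bound approach of [4,5], that paper gives an error bound on each ball and proposes a smoothing Levenberg–Marquardt method with a local quadratic rate. It presupposes a solution and a starting point close to it, and its constants depend on the instance in an unspecified way. This leaves three questions. When does a solution exist? How does the error bound depend on the dimension? Can a Newton-type method reach the solution from a cold start? Since (1) is NP-hard, we pose them for random data.

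Our answers are easiest to state for the LCP with matrix $I+\sigma G$, where $G$ has independent $\mathcal N(0,1/n)$ entries and the right-hand side is an independent standard Gaussian vector. With probability tending to one:

- For fixed $\sigma<\sqrt2$, there is exactly one solution, a global error bound holds with a constant independent of $n$, and $O(\log\log n)$ linear solves find the solution.
- For fixed $\sigma>\sqrt2$, there is no solution.

The matrix stops being positive semidefinite already at $\sigma=1/\sqrt2$. For $\sigma>1$ its expected number of negative real eigenvalues is of order $\sqrt n$ [6], whereas a $P_0$-matrix has none.

Sign symmetry has long been used to compute averages for random complementarity problems [7,8]. It shows that the expected number of solutions is one for every $\sigma$, so that average cannot detect a threshold. Nonrigorous mean-field calculations identify $\sqrt2$ as a stability boundary for Lotka–Volterra systems [9,10] and threshold-linear neural networks [11]. The closest rigorous result we know proves existence and uniqueness of the Lotka–Volterra equilibrium in the monotone range $\sigma<1/\sqrt2$ [12]. For smooth Gaussian vector fields, the expected number of equilibria becomes exponentially large above the corresponding transition [13], in contrast to our setting. Exact thresholds have been studied for convex conic feasibility [14] and for injectivity of a ReLU layer [15]. To our knowledge, the exact solvability threshold and the matching algorithm given here are new.

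The proofs use Gordon's comparison theorem [16,17], Bolthausen's conditioning argument [18], and a delocalization estimate of the kind in [19]. The plan of showing that all approximate solutions are well conditioned follows Huang and Sellke's work on spin glasses [20]. We carry it out by counting sign vectors.

Section II defines the random model and converts it to a piecewise linear equation. Section III proves existence, uniqueness and the error bound below the threshold, and Section IV analyzes the algorithm. Section V proves nonexistence above the threshold.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^\dagger$ for the pseudoinverse. We put $w^\pm=\max\{\pm w,0\}$ and $\operatorname{sgn}0=+$. Index sets used as subscripts select subvectors and submatrices. Positive constants $c,C$ may change from line to line. They depend only on the parameters $\kappa,\Sigma,\tau_0$ introduced below and on any other numbers declared fixed. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cn}$. We may always assume that $n$ is large. Gaussian concentration, Hoeffding's inequality, volume bounds for nets and Sauer's lemma are used as in [21].

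## II. EQUIVALENT CONVERSION OF THE RANDOM MODEL

Fix $\kappa\ge1$ and a positive semidefinite matrix

$$\Sigma=\begin{pmatrix}\sigma_+^2&\sigma_{+-}\\ \sigma_{+-}&\sigma_-^2\end{pmatrix}.$$

Let $A_0\in R^{m\times n}$ and $Q$ be deterministic, with $\operatorname{rank}Q=l$ and $1\le d:=m-l\le n$. The model is *square* if $d=n$. Let the rows of $\Pi\in R^{d\times m}$ be an orthonormal basis of $(\operatorname{range}Q)^\perp$. We assume that the $d$ singular values of $A=\Pi A_0$ lie in $[1/\kappa,\kappa]$. The data are

$$M=A_0S+E_+,\qquad N=A_0S+E_-,\qquad q\sim\mathcal N(0,I_m/n). \tag{2}$$

Here $S$ is diagonal with independent uniform signs, the pairs $((E_+)_{ij},(E_-)_{ij})$ are independent $\mathcal N(0,\Sigma/n)$ vectors, and $S$, $(E_+,E_-)$, $q$ are independent. The scale of $q$ is immaterial by homogeneity. Define $\tau\ge0$ by

$$\tau^2=\frac{\sigma_+^2+\sigma_-^2}{2n}\,\|A^\dagger\|_F^2. \tag{3}$$

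NOTE: In two cases the random signs can be omitted. If $A_0=I$ and $l=0$, multiplying the equations by $S$ removes them without changing the law of the noise. If $\sigma_+=\sigma_-$, then for any $A_0$ and $Q$ they are removed by exchanging $x_j$ and $y_j$ whenever $S_{jj}=-1$.

Choose $a_+,a_-\in R^2$ with Gram matrix $\Sigma$. We may write the $j$th column of $\Pi E_\pm$ as $-G_ja_\pm$, where $G=[G_1,\dots,G_n]\in R^{d\times2n}$. With $p=\Pi q$, the matrix $\bar G=[G,p]$ has independent $\mathcal N(0,1/n)$ entries. For a scalar $s$ put $\psi(s)=s\,a_{\operatorname{sgn}s}$, and apply $\psi$ to vectors coordinatewise. Define

$$u(w)=(\psi(w),1)\in R^{2n+1},\qquad F(w)=ASw-\bar Gu(w).$$

**Theorem 2.1** The pair $(x,y)$ solves (1) for some $z$ if and only if $(x,y)=(w^+,w^-)$ with $F(w)=0$. The vector $z$ is then unique.

*Proof.* The complementary pairs are exactly the pairs $(w^+,w^-)$, and $F(w)=\Pi(Mw^+-Nw^--q)$. The kernel of $\Pi$ is the range of $Q$, which has full column rank. □

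For a *pattern* $\varepsilon\in\{+,-\}^n$, let $D_\varepsilon\in R^{2n\times n}$ be block diagonal with blocks $a_{\varepsilon_j}$. Write $D_\pm$ for the two constant patterns, and put

$$J_\varepsilon=AS-GD_\varepsilon,\qquad \Delta=\Pi(M-N)=G(D_--D_+).$$

Then $F(w)=J_{\operatorname{sgn}w}w-p$. W.o.p. $\|\bar G\|\le3$. On this event $\|p\|$, $\|\Delta\|$, all $\|J_\varepsilon\|$ and the Lipschitz constant of $F$ are at most $C$.

For a diagonal sign matrix $T$, the *flip by $T$* replaces $S$ by $ST$ and each $G_j$ by $T_{jj}G_j$. It preserves the law of the data and sends $J_\varepsilon,\Delta$ to $J_\varepsilon T,\Delta T$. For events indexed by patterns, write

$$\bar{\mathbb P}(\mathcal B_\varepsilon)=2^{-n}\sum_\varepsilon\mathbb P(\mathcal B_\varepsilon).$$

**Lemma 2.1**

a) Let $\mathcal S$ be a random set of patterns that each flip $T$ sends to $T\mathcal S$. Then $\mathbb P(\varepsilon\in\mathcal S)=2^{-n}\mathbb E|\mathcal S|$ for every $\varepsilon$.

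b) Let $d=n$, and let each event $\mathcal B_\varepsilon$ be invariant under flips. The expected number of zeros $w$ of $F$ for which $\mathcal B_{\operatorname{sgn}w}$ occurs is $\bar{\mathbb P}(\mathcal B_\varepsilon)$. In particular, the expected number of solutions is one.

*Proof.* In a), the probability is the same for all $\varepsilon$, and its sum over $\varepsilon$ is $\mathbb E|\mathcal S|$.

For b), $\det J_\varepsilon$ is a polynomial in $G$ that is nonzero at $G=0$. So almost surely $J_\varepsilon$ is nonsingular and $J_\varepsilon^{-1}p$ has no zero entry. For each $\varepsilon$, apply a) to the set that equals $\{\operatorname{sgn}(J_\varepsilon^{-1}p)\}$ on $\mathcal B_\varepsilon$ and is empty otherwise. Then sum over $\varepsilon$. □

## III. ESTIMATION OF THE ERROR BOUND BELOW THE THRESHOLD

In this section and the next, $\tau\le\tau_0$ for a fixed $\tau_0<1$, and $d=n$ unless stated otherwise. We first show that a typical linear piece of $F$ is well conditioned. We then show that approximate solutions occur only on such pieces, and that an approximate solution exists.

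**Lemma 3.1** (Gordon [16]) Let $g\sim\mathcal N(0,I_n/n)$ and $h\sim\mathcal N(0,I_{2n}/n)$ be independent. Let $\mathcal K\subset R^n$ be compact and $U:\mathcal K\to R^{2n}$ continuous. For every real $t$,

$$\mathbb P\Big\{\min_{\eta\in\mathcal K}\|\eta-GU(\eta)\|\le t\Big\}\le2\,\mathbb P\Big\{\min_{\eta\in\mathcal K}\Big(\big\|\eta-\|U(\eta)\|g\big\|-h^TU(\eta)\Big)\le t\Big\}.$$

This is the Gaussian min–max comparison in the form used in [17], with the norm written as a maximum over the unit sphere. It requires no convexity.

Put $R_\varepsilon=J_\varepsilon^{-1}\Delta$ and

$$\theta_k(\varepsilon)=\max\{\|(R_\varepsilon)_{W'W}\|:\ |W|,|W'|\le k\}.$$

Both $\|J_\varepsilon^{-1}\|$ and $\theta_k(\varepsilon)$ are invariant under flips.

**Lemma 3.2** There is a constant $C_0$ such that, for $1\le k\le n$,

$$\bar{\mathbb P}\{\|J_\varepsilon^{-1}\|>C_0\}\le Ce^{-cn},\qquad \bar{\mathbb P}\{\theta_k(\varepsilon)>C_0(k/n)^{2/5}\}\le Ce^{-cn^{1/5}k^{4/5}}.$$

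*Proof.* Fix $\tau_0<\tau_1<\tau_2<1$. Put $H=D_\varepsilon SA^{-1}$, so that $J_\varepsilon=(I-GH)AS$ and $\|H\|\le C$. If $b_j$ is the norm of the $j$th row of $A^{-1}$, then

$$\frac1n\|H\|_F^2=\frac1n\sum_j\sigma_{\varepsilon_j}^2b_j^2 .$$

The average of this over $\varepsilon$ is $\tau^2$. By Hoeffding's inequality it is at most $\tau_1^2$ for all but a fraction $e^{-cn}$ of the patterns. Fix one of the patterns satisfying this bound, and condition on $S$.

W.o.p. $\|Hg\|\le\tau_2$, $\|H^Th\|\le\tau_2$ and $\|g\|\le2$. We apply Lemma 3.1 with $U=H\eta+b$, where $b$ is a fixed vector. Put $e=\eta-\|U\|g$. Then $U=\|U\|Hg+He+b$, so the expression on the right in Lemma 3.1 satisfies

$$\|e\|-h^TU\ge(1-\tau_2)\|e\|-\|U\|\,|h^THg|-|h^Tb|. \tag{4}$$

Given $g$ with $\|Hg\|\le1$, the variable $h^THg$ is centered Gaussian with variance at most $1/n$.

First take $b=0$ and let $\mathcal K$ be the unit sphere. From $\|U\|\le\tau_2\|U\|+\|H\|\|e\|$ and $1\le2\|U\|+\|e\|$ we get $\|e\|\ge c$. Also $\|U\|\le C$. Hence (4) is w.o.p. bounded below by a positive constant. Lemma 3.1 gives $\|(I-GH)^{-1}\|\le C$ w.o.p., which proves the first claim.

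Next fix unit vectors $v,v'$, and put $a=A^{-T}Sv$ and $b=(D_--D_+)v'$. Then $v^TR_\varepsilon v'=a^T\eta$, where $\eta$ solves $\eta=G(H\eta+b)$. By the first part, $\|\eta\|\le C_1$ w.o.p. For $0<s\le1$ take

$$\mathcal K=\{\eta:\ \|\eta\|\le C_1,\ |a^T\eta|\ge s\}.$$

On $\mathcal K$ we have $\|U\|\le C$ and $\kappa\|e\|\ge s-C|a^Tg|$. So (4) is positive on $\mathcal K$ if $|a^Tg|$, $|h^THg|$ and $|h^Tb|$ are at most a small constant times $s$. Lemma 3.1 with $t=0$ yields

$$\mathbb P\{|v^TR_\varepsilon v'|\ge s\}\le Ce^{-cns^2}.$$

A union bound over the two supports and over $1/4$-nets of their unit spheres gives

$$\mathbb P\{\theta_k(\varepsilon)\ge2s\}\le C(9en/k)^{2k}e^{-cns^2}.$$

Take $s=C_2(k/n)^{2/5}$ with $C_2$ large. This proves the second claim when $s\le1$. When $s>1$, use $\theta_k(\varepsilon)\le\|R_\varepsilon\|\le C$, which holds w.o.p. □

Fix $\delta_0\in(0,1)$ with $C_0\delta_0^{2/5}\le1/2$. Call $\varepsilon$ *regular* if

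$$\|J_\varepsilon^{-1}\|\le C_0\quad\text{and}\quad\theta_{\lfloor\delta_0n\rfloor}(\varepsilon)\le1/2.$$

By Lemma 3.2 there is $c_0>0$ with

$$\bar{\mathbb P}\{\varepsilon\text{ is not regular}\}\le Ce^{-c_0n}. \tag{5}$$

**Lemma 3.3** For each fixed $\delta\in(0,1)$ there is $\gamma\in(0,1)$ such that, w.o.p., $\|\bar G\|\le3$ and

$$\|J_\varepsilon w-tp\|+\|w_W\|\ge\gamma\|(w,t)\| \tag{6}$$

for all patterns $\varepsilon$, all $(w,t)\in R^{n+1}$ and all index sets $W$ with $|W|\ge\delta n$.

*Proof.* Condition on $S$, and write

$$L(w,t)=J_\varepsilon w-tp=ASw-\bar G(D_\varepsilon w,t).$$

When $\|\bar G\|\le3$, the map $L$ has norm at most a constant $C_1$.

Consider unit vectors $(w,t)$ with $w_W=0$. If $\|(D_\varepsilon w,t)\|\le1/(12\kappa)$, then $\|w\|\ge1/2$ and $\|L(w,t)\|\ge1/(4\kappa)$. The remaining unit vectors have an $s$-net, contained in that same set, of size at most $(3/s)^{n+1-\delta n}$. At a net point, $L(w,t)$ is Gaussian with covariance at least $cI/n$. So its norm is at most $(1+C_1)s$ with probability at most $(Cs)^n$.

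There are at most $4^n$ pairs $(\varepsilon,W)$. The total probability of these events is therefore at most $C^ns^{\delta n-1}$, which is exponentially small for a sufficiently small constant $s$. Thus, w.o.p., $\|L(w,t)\|\ge s\|(w,t)\|$ whenever $w_W=0$. For general $w$ it follows that

$$\|L(w,t)\|\ge s\|(w,t)\|-(1+C_1)\|w_W\|.$$

Take $\gamma=s/(1+C_1)$. □

**Lemma 3.4** There is a constant $\alpha_0>0$ such that the following holds w.o.p. Every $w$ with $\|F(w)\|\le\alpha_0\|(w,1)\|$ has a regular pattern and lies within distance $C\|F(w)\|$ of a zero of $F$.

*Proof.* Fix $\delta\le\delta_0/2$ so small that $k=\lceil\delta n\rceil$ satisfies $(en/k)^{2k}\le e^{c_0n/2}$ for large $n$. Let $\mathcal C$ be the event of Lemma 3.3, which is invariant under flips. We require $\alpha_0\le\gamma^2/3$.

Suppose that $\mathcal C$ holds, that $\|F(w)\|\le\alpha_0\|(w,1)\|$, and that $\varepsilon=\operatorname{sgn}w$. Then

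$$\|v-w\|\le\tfrac\gamma3\|(w,1)\|\quad\Longrightarrow\quad|\{j:\varepsilon_jv_j\le0\}|<\delta n. \tag{7}$$

Indeed, $|w_j|\le|w_j-v_j|$ on this index set, so a set of size at least $\delta n$ would violate (6).

*First we prove regularity.* Let $L_\varepsilon=[J_\varepsilon,-p]$, and let $V_\varepsilon\subset R^{n+1}$ be the sum of the eigenspaces of $L_\varepsilon^TL_\varepsilon$ with eigenvalues less than $\gamma^2$. On $\mathcal C$ we have $\dim V_\varepsilon\le k$. Otherwise $V_\varepsilon$ would contain a nonzero vector vanishing in its first $k$ coordinates, contrary to (6).

Let $\mathcal S_\varepsilon$ consist of the patterns $\varepsilon'$ for which some $(v,t)\in V_\varepsilon$ has $\varepsilon'_jv_j\le0$ at fewer than $\delta n$ indices. By Sauer's lemma, at most $(en/k)^k$ patterns $\operatorname{sgn}v$ arise from $V_\varepsilon$. Each has at most $(en/k)^k$ patterns within Hamming distance $k$. Hence $|\mathcal S_\varepsilon|\le e^{c_0n/2}$ on $\mathcal C$. A flip $T$ sends $\mathcal S_\varepsilon$ to $T\mathcal S_\varepsilon$.

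For $w$ as above, the distance from $(w,1)$ to $V_\varepsilon$ is at most $\|F(w)\|/\gamma$. So (7) gives $\varepsilon\in\mathcal S_\varepsilon$. Apply Lemma 2.1 a) to $\mathcal S_\varepsilon$, replaced by the empty set unless $\mathcal C$ holds and $\varepsilon$ is not regular. Together with (5), this gives

$$\sum_\varepsilon\mathbb P\{\mathcal C,\ \varepsilon\text{ not regular},\ \varepsilon\in\mathcal S_\varepsilon\}\le Ce^{-c_0n/2}.$$

Thus, w.o.p., every such $w$ has a regular pattern.

*Next we construct a nearby zero.* Write $J=J_\varepsilon$, $R=R_\varepsilon$ and $\phi(v)_j=\max\{-\varepsilon_jv_j,0\}$. Then $\|R\|\le C$, and for every $v$,

$$F(v)=Jv-p+\Delta\phi(v).$$

Put $v_0=w$, $v_{i+1}=J^{-1}p-R\phi(v_i)$ and $s=C_0\|F(w)\|$. Decrease the constant $\alpha_0$ so that $(1+2\|R\|)s\le\frac\gamma3\|(w,1)\|$. We claim that, for $i\ge1$,

$$\|v_i-w\|\le(1+2\|R\|)s,\qquad\|\phi(v_i)-\phi(v_{i-1})\|\le2^{1-i}s.$$

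For $i=1$ this follows from $\phi(w)=0$ and $v_1-w=-J^{-1}F(w)$. If it holds up to $i$, then $\|\phi(v_i)\|\le2s$, which gives the first inequality for $i+1$. By (7), each of $\phi(v_{i-1}),\phi(v_i),\phi(v_{i+1})$ has fewer than $\delta n$ nonzero entries. Since $\phi$ is coordinatewise nonexpansive and $2\delta\le\delta_0$, regularity gives

$$\|\phi(v_{i+1})-\phi(v_i)\|\le\tfrac12\|\phi(v_i)-\phi(v_{i-1})\|.$$

The claim follows. Hence $v_i$ converges to a zero of $F$ within distance $C\|F(w)\|$ of $w$. □

To find an approximate solution we use the chord iteration

$$v^0=0,\qquad v^{k+1}=v^k-(AS)^{-1}F(v^k)=SA^{-1}\bar Gu(v^k). \tag{8}$$

The underlying map need not be a contraction. However, a bounded number of steps tests $\bar G$ in only a few directions.

**Lemma 3.5** For each fixed $\alpha>0$ there is $K$, independent of $n$, such that $\|F(v^K)\|\le\alpha$ w.o.p.

*Proof.* Condition on $S$, fix $K$, and put $u^k=u(v^k)$. The Gram–Schmidt process, with a fixed rule in case of dependence, gives orthonormal $e_0,\dots,e_K$ with $u^k\in\operatorname{span}(e_0,\dots,e_k)$. Each $e_k$ is determined by $\bar Ge_0,\dots,\bar Ge_{k-1}$. By induction and rotation invariance, conditionally on these products, $\bar G$ has its original Gaussian law on the orthogonal complement of $e_0,\dots,e_{k-1}$. Therefore $\Xi=[\bar Ge_0,\dots,\bar Ge_K]$ has independent $\mathcal N(0,1/n)$ entries.

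Let $Y=SA^{-1}\Xi$, and let $\xi^k\in R^{K+1}$ be the coordinate vector of $u^k$. Then $v^{k+1}=Y\xi^k$. This also holds for $k=-1$ if we set $\xi^{-1}=0$.

For scalars $s,t$ there is $\lambda\in[0,1]$ with $\psi(s)-\psi(t)=(s-t)(\lambda a_++(1-\lambda)a_-)$. Negating both $s$ and $t$ exchanges the two weights. By convexity,

$$\|\psi(s)-\psi(t)\|^2+\|\psi(-s)-\psi(-t)\|^2\le(\sigma_+^2+\sigma_-^2)(s-t)^2.$$

Since $Y$ and $-Y$ have the same law, deterministic $\xi,\xi'$ satisfy

$$\mathbb E\|\psi(Y\xi)-\psi(Y\xi')\|^2\le\tau^2\|\xi-\xi'\|^2.$$

Fix $\beta\in(0,1)$. Gaussian concentration on a finite net, together with the bound $\|Y\|\le3\kappa$, shows that w.o.p.

$$\|\psi(Y\xi)-\psi(Y\xi')\|\le\tau_0\|\xi-\xi'\|+\beta$$

for all $\xi,\xi'$ in the ball of radius $2/(1-\tau_0)$.

All $\xi^k$ lie in this ball, because $\|\xi^0\|=1$ and $\|\xi^{k+1}\|\le2+\tau_0\|\xi^k\|$. Consequently $\|\xi^{k+1}-\xi^k\|\le\tau_0\|\xi^k-\xi^{k-1}\|+\beta$, and

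$$\|F(v^K)\|=\|\bar G(u^{K-1}-u^K)\|\le3\Big(\tau_0^K+\frac\beta{1-\tau_0}\Big).$$

Choose $K$ large and $\beta$ small. □

**Theorem 3.1** Suppose that the random model (2) is square and $\tau\le\tau_0<1$. W.o.p. the following statements hold.

a) Problem (1) has exactly one solution $(x^*,y^*,z^*)$.

b) For all $(x,y,z)\in R^{2n+l}$,

$$\|(x,y)-(x^*,y^*)\|\le C\big(\|Mx-Ny-Qz-q\|+\|\min\{x,y\}\|\big),$$

where $C$ depends only on $\kappa,\Sigma,\tau_0$.

c) With the same $M,N,Q$, problem (1) is solvable for every right-hand side in $R^m$.

*Proof.* Let $X$ be the number of zeros of $F$. Lemmas 3.4 and 3.5 give $X\ge1$ w.o.p. Since $\mathbb EX=1$,

$$\mathbb P(X\ge2)\le\mathbb E(X-1)^+=\mathbb P(X=0).$$

This proves a). The zero $w^*$ has a regular pattern, so $\|w^*\|\le3C_0$.

If $\|F(w)\|\le\alpha_0\|(w,1)\|$, Lemma 3.4 and uniqueness give

$$\|w-w^*\|\le C\|F(w)\|. \tag{9}$$

Otherwise $\|w-w^*\|\le C\|(w,1)\|\le C\|F(w)\|/\alpha_0$. So (9) holds on all of $R^n$.

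Given $(x,y,z)$, put $w=x-y$ and $\mu=\min\{x,y\}$. Then $x=w^++\mu$, $y=w^-+\mu$ and

$$\Pi(Mx-Ny-Qz-q)=F(w)+\Delta\mu.$$

Thus (9) implies b).

The map $w\mapsto F(w)+p$ is continuous and positively homogeneous. It vanishes only at the origin because all $J_\varepsilon$ are nonsingular, so it is proper. The point $p$ has exactly one preimage, near which the map is linear and nonsingular. Its Brouwer degree is therefore $\pm1$, and it is surjective. This proves c). □

**Corollary 3.1** For any $d\le n$, if $\tau\le\tau_0<1$, then w.o.p. (1) is solvable for every right-hand side.

*Proof.* Append to $A$ the rows $\Lambda V$, where the rows of $V$ are an orthonormal basis of $\ker A$. Append independent Gaussian rows to $\bar G$. The resulting square model has squared noise parameter at most $\tau_0^2+(\sigma_+^2+\sigma_-^2)/(2\Lambda^2)$. This is less than 1 for a large constant $\Lambda$. Apply Theorem 3.1 c) and discard the added equations. □

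## IV. ALGORITHM AND CONVERGENCE

Let

$$\nu(w)=w-J_{\operatorname{sgn}w}^{-1}F(w)=J_{\operatorname{sgn}w}^{-1}p$$

be the semismooth Newton step. Any rule for the sign of zero may be used here. The algorithm combines this step with (8). Both iterations are familiar for absolute value equations [22,23]. It uses the nominal matrix $AS$ but needs no estimate of $\tau$ or of the error bound constant. Arithmetic is assumed exact.

**Algorithm 4.1**

Step 1: Set $v^0=w^0=0$ and $k=0$.

Step 2: If $F(w^k)=0$, stop and recover $(x,y,z)$ as in Theorem 2.1.

Step 3: Compute $v^{k+1}$ by (8), and compute $\nu(\nu(w^k))$.

Step 4: Let $w^{k+1}$ be whichever of these two points has the smaller value of $\|F\|$. Increase $k$ by one and return to Step 2.

**Theorem 4.1** Suppose that the random model (2) is square, $\tau\le\tau_0<1$ and $n\ge3$. With probability at least $1-C/n$, Algorithm 4.1 stops at the unique solution after at most $C+8\ln\ln n$ iterations. Each iteration solves three linear systems.

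*Proof.* We proceed in three steps.

*First*, we show that with probability at least $1-C/n$ the zero $w^*$ and its pattern $\varepsilon^*$ satisfy

$$\theta_k(\varepsilon^*)\le C_0(k/n)^{2/5}\ \text{ for all }k,\qquad \|w^*_W\|\ge c_1(|W|/n)^{5/2}\ \text{ for all }W. \tag{10}$$

Both properties are invariant under flips. By Lemma 2.1 b), it suffices to check them under $\bar{\mathbb P}$ for $\varepsilon$ and $J_\varepsilon^{-1}p$. The first follows by summing the bounds of Lemma 3.2.

For the second, condition on $(S,G)$ with $\|G\|\le3$. Then $J_\varepsilon^{-1}p$ is Gaussian with covariance at least $cI/n$. For $|W|=k$, its restriction to $W$ has norm at most $s$ with probability at most $(Cs\sqrt{n/k})^k$. Take $s=c_1(k/n)^{5/2}$ with $c_1$ small, and sum over all sets $W$. The total is at most

$$\sum_{k=1}^n\Big(\frac k{2n}\Big)^k\le\frac2n.$$

*Next*, assume (9), (10), regularity of $\varepsilon^*$ and $\|\bar G\|\le3$. Let $\|w-w^*\|$ be less than a sufficiently small constant. Let $W$ be the set where the patterns of $w$ and $w^*$ differ, and put $a=\|w^*_W\|\le\|w-w^*\|$. If $W$ is empty, then $\nu(w)=w^*$. In any case, (10) gives

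$$|W|\le Cna^{2/5}\le\delta_0n.$$

Put $R=R_{\varepsilon^*}$, and let $E_W$ be diagonal with entries $\varepsilon_j^*$ on $W$ and zero elsewhere. Then $J_{\operatorname{sgn}w}=J_{\varepsilon^*}-\Delta E_W$. Hence $\hat w=\nu(w)$ satisfies

$$\hat w-w^*=RE_W\hat w.$$

Since $\|R_{WW}\|\le1/2$, we get $\|\hat w_W\|\le2a$, and therefore

$$\|\hat w-w^*\|\le Ca. \tag{11}$$

Define $\hat W$ and $\hat a$ from $\hat w$ in the same way. By (11), $\hat a\le Ca$. So (10) gives $k:=\max\{|W|,|\hat W|\}\le Cna^{2/5}$, and

$$\hat a\le\|(\hat w-w^*)_{\hat W}\|\le2a\,\theta_k(\varepsilon^*)\le Ca^{29/25}.$$

Apply (11) to $\hat w$, and then use (9) and the Lipschitz continuity of $F$. Since $29/25>8/7$, there is a constant $\alpha\le e^{-1}$ such that

$$\|F(w)\|\le\alpha\quad\Longrightarrow\quad\|F(\nu(\nu(w)))\|\le C\|F(w)\|^{29/25}\le\|F(w)\|^{8/7}. \tag{12}$$

*Last*, Lemma 3.5 gives a constant $K$ with $\|F(w^K)\|\le\|F(v^K)\|\le\alpha$ w.o.p., unless the algorithm has already stopped. By (12),

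$$\|F(w^{K+j})\|\le\exp\big(-(8/7)^j\big).$$

Because $\ln(8/7)>1/8$, (9) gives $\|w^{K+j}-w^*\|<c_1n^{-5/2}$ for some $j\le C+8\ln\ln n$. By (10), this iterate has the pattern of $w^*$. The next iterate is $w^*$. □

NOTE: The region in (12) is defined by the computable residual, and its size does not shrink with $n$.

## V. NONEXISTENCE ABOVE THE THRESHOLD

The expected number of solutions of a square model is one also for $\tau>1$, so a plain first moment bound proves nothing. We use the inequalities $x,y\ge0$, which force every spread-out solution to be correlated with one fixed direction. A solution would then distort the product of $\bar G$ with that direction, and this distortion can be detected.

In this section $\tau\ge\tau_0$ for a fixed $\tau_0>1$, and one of the following holds:

- (A) $\sigma_+\sigma_->0$ and $\sigma_{+-}<\sigma_+\sigma_-$, with $d\le n$;
- (B) $\sigma_+\sigma_-=0$, with $d=n$.

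Some restriction on the correlation is necessary. If $E_+=E_-$, then $F$ is affine and almost surely has a zero.

In both cases, every $d\times d$ submatrix of every $J_\varepsilon$ is almost surely nonsingular. Call a zero of $F$ *basic* if it has exactly $d$ nonzero entries. Almost surely $p$ lies in no span of fewer than $d$ columns of any $J_\varepsilon$. So, by Carathéodory's theorem, a solvable model has a basic zero. By flip symmetry, each choice of a support and of signs on it gives a basic zero with probability $2^{-d}$. The expected number of basic zeros is thus $\binom nd$.

**Lemma 5.1** Assign to each $w$ a unit vector $v(w)\perp u(w)$ and a set $\mathcal X(w,S)\subset R^d$ of $\mathcal N(0,I_d/n)$-measure at most $\beta$, both measurably. The expected number of basic zeros $w$ with $\bar Gv(w)\in\mathcal X(w,S)$ is at most $2\sqrt\beta\binom nd$.

*Proof.* Fix $S$, a support of size $d$, and signs on that support. Let $O$ be the corresponding open orthant and $J$ the corresponding $d\times d$ matrix. For fixed $G$, change variables from $p$ to $w\in O$ by $p=ASw-G\psi(w)$. The Jacobian is $|\det J|$. Bayes' formula then gives, for every nonnegative measurable $h$,

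$$\mathbb E\sum_{w\in O,\,F(w)=0}h(w,\bar G)=\int_O\varphi_w(ASw)\,\mathbb E\big[h(w,\bar G)\,|\det J|\ \big|\ \bar Gu(w)=ASw\big]\,dw, \tag{13}$$

where $\varphi_w$ is the density of $\bar Gu(w)$. This is an elementary case of the Kac–Rice formula.

Under the conditional law, $g=\bar Gv(w)$ is still $\mathcal N(0,I_d/n)$ and is independent of $\bar G-gv(w)^T$. Condition on the latter matrix as well. Then $g$ enters $J$ through a term of rank at most one, so $\det J$ is an affine function $\ell(g)$.

If $\ell$ has mean $\mu$ and variance $s^2$, then $\mathbb E|\ell|\ge\max\{|\mu|,s\sqrt{2/\pi}\}$. Hence $(\mathbb E\ell^2)^{1/2}\le2\mathbb E|\ell|$. The Cauchy–Schwarz inequality gives

$$\mathbb E\big[|\ell|\,1_{\{g\in\mathcal X(w,S)\}}\big]\le2\sqrt\beta\,\mathbb E|\ell|.$$

Insert this in (13) and compare with the case $h=1$. Finally, sum over the orthants and average over $S$. □

**Theorem 5.1** Consider the random model (2) with $\tau\ge\tau_0>1$, under (A) or (B). There is $\delta>0$, depending only on $\kappa,\Sigma,\tau_0$, such that if $d\ge(1-\delta)n$, then w.o.p. (1) has no solution. The same constants remain valid when $\Sigma$ is multiplied by any factor greater than one.

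*Proof.* **Step 1: a constraint on solutions.** For a unit vector $v\in R^{2n+1}$ put

$$Z(v)=\sqrt n\,SA^\dagger\bar Gv.$$

For fixed $v$ and $S$, its $j$th entry is $\mathcal N(0,b_j^2)$, where $b_j\le\kappa$ is the norm of the $j$th row of $A^\dagger$. For any $w$ put

$$\hat u=\frac{u(w)}{\|u(w)\|},\qquad X=\frac{\sqrt n\,w}{\|u(w)\|}.$$

Positive homogeneity gives $\|\psi(X)\|^2\le n$.

If $F(w)=0$ and $\|\bar G\|\le3$, then

$$X=Z(\hat u)+S\zeta,\qquad\zeta\in\ker A,\qquad\|\zeta\|\le\|X\|\le C_1\sqrt n. \tag{14}$$

Indeed, $ASX=\sqrt n\,\bar G\hat u$, and $\zeta$ is the orthogonal projection of $SX$ onto $\ker A$. In case (A), the last bound follows from $\|\psi(X)\|^2\le n$. In case (B), it follows from $\zeta=0$. Let $\mathcal Z$ be the ball of radius $C_1\sqrt n$ in $\ker A$.

**Step 2: a test statistic.** Write $\tau_0^2=1+6\alpha$, and let $\chi$ be a standard normal variable. By (3),

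$$\frac1n\sum_j\mathbb E\|\psi(b_j\chi)\|^2=\tau^2.$$

Choose a constant $L$ such that $f(s)=\min\{\|\psi(s)\|^2,L\}$ satisfies $\frac1n\sum_j\mathbb Ef(b_j\chi)\ge1+5\alpha$. Next choose a real trigonometric polynomial $\tilde f(s)=\sum_\omega c_\omega e^{i\omega s}$ with

$$|\tilde f(s)-f(s)|\le\frac{\alpha(1+s^2)}{1+C_1^2+\kappa^2}\qquad(s\in R). \tag{15}$$

To obtain it, apply Weierstrass's theorem to a continuous periodic function with values in $[0,L]$ that agrees with $f$ on a long interval centered at zero.

For $\lambda\ge0$ define the real-valued function

$$\Phi_\lambda(Y)=\frac1n\sum_{j=1}^n\sum_\omega c_\omega\,e^{\lambda^2\omega^2b_j^2/2}\,e^{i\omega Y_j}.$$

The exponential weights undo Gaussian noise. For fixed $Y$, $v$ and $S$,

$$\mathbb E\,\Phi_\lambda(Y+\lambda Z(v))=\Phi_0(Y). \tag{16}$$

For $\lambda$ in a fixed bounded interval, $\Phi_\lambda$ is $C/\sqrt n$-Lipschitz in $Y$ and $C$-Lipschitz in $\lambda$. By Step 1 and (15), on the event $\|\bar G\|\le3$ every zero of $F$ satisfies

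$$\Phi_0(X)\le1+\alpha. \tag{17}$$

Now fix a unit vector $v$ and $\zeta\in\mathcal Z$. The $j$th entry of $Z(v)+S\zeta$ has the law of $S_{jj}(b_j\chi+\zeta_j)$. The function $(f(s)+f(-s))/2$ is nondecreasing in $|s|$, and $|b_j\chi+\zeta_j|$ stochastically dominates $|b_j\chi|$. Hence (15) gives

$$\mathbb E\Phi_0(Z(v)+S\zeta)\ge1+4\alpha.$$

By (16), $\Phi_\lambda(\sqrt{1+\lambda^2}\,Z(v)+S\zeta)$ has the same mean. Given $S$, it obeys Gaussian concentration. Its conditional mean is an average of bounded functions of the individual signs $S_{jj}$, so Hoeffding's inequality applies to that mean. Therefore

$$\mathbb P\big\{\Phi_\lambda(\sqrt{1+\lambda^2}\,Z(v)+S\zeta)<1+3\alpha\big\}\le2e^{-cn}, \tag{18}$$

where $c$ also depends on the upper bound for $\lambda$. When $\|\bar G\|\le3$, the statistic in (18) is $C$-Lipschitz in $(v,\zeta/\sqrt n,\lambda)$.

**Step 3: all solutions are correlated with a fixed vector.** Let $\mathcal V$ be the set of unit vectors with $\|v\|_1\le\beta\sqrt n$. Each is within $\sqrt\beta$ of a vector with at most $\lceil\beta n\rceil$ nonzero entries. So, for any fixed mesh and all small $\beta$, $\mathcal V$ has a net of size at most

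$$\binom{2n+1}{\lceil\beta n\rceil}C^{\lceil\beta n\rceil},$$

with $C$ independent of $\beta$. The exponential rate of this bound tends to zero with $\beta$. The set $\mathcal Z/\sqrt n$ has a net of size at most $C^{\delta n}$.

Fix $\beta$ and $\delta$ sufficiently small. Applying (18) with $\lambda=0$ on these nets shows that, w.o.p.,

$$\Phi_0(Z(v)+S\zeta)\ge1+2\alpha\qquad(v\in\mathcal V,\ \zeta\in\mathcal Z).$$

By (14) and (17), every zero then has $\|\hat u\|_1>\beta\sqrt n$.

There is a unit vector $e_0\in R^2$ with $e_0^T\psi(s)\ge c\|\psi(s)\|$ for all $s$. In case (A), normalize $a_+/\sigma_+-a_-/\sigma_-$. In case (B), normalize $a_+-a_-$. Put

$$\bar e=(e_0,\dots,e_0,0)/\sqrt n.$$

Then every zero satisfies

$$\rho:=\bar e^T\hat u\ge c\,(\|\hat u\|_1-1)/\sqrt n\ge\rho_0$$

for a constant $\rho_0>0$.

**Step 4: every solution is exceptional.** Apply (18) with $v=\bar e$ on a net of the pairs $(\zeta,\lambda)$. After decreasing $\delta$, we obtain w.o.p.

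$$\Phi_\lambda(\sqrt{1+\lambda^2}\,Z(\bar e)+S\zeta)\ge1+2\alpha\qquad(\zeta\in\mathcal Z,\ 0\le\lambda\le1/\rho_0). \tag{19}$$

For any $w$, write $\bar e=\rho\hat u+\sqrt{1-\rho^2}\,v(w)$ with a unit vector $v(w)\perp\hat u$. Here $|\rho|<1$, because the last coordinate of $\hat u$ is nonzero. When $\rho\ge\rho_0$, put $\lambda=\sqrt{1-\rho^2}/\rho$. Call $w$ *exceptional* if $\rho\ge\rho_0$ and

$$\Phi_\lambda\big(X+\lambda Z(v(w))\big)\ge\Phi_0(X)+\alpha. \tag{20}$$

For a zero of $F$, (14) gives

$$X+\lambda Z(v(w))=\sqrt{1+\lambda^2}\,Z(\bar e)+S\zeta.$$

So Step 3, (17) and (19) show that w.o.p. every zero is exceptional.

On the other hand, $X$, $\lambda$ and $v(w)$ are deterministic functions of $w$. For fixed $w$ and $S$, (16) and Gaussian concentration show that (20) confines $\bar Gv(w)$ to a set of measure at most $e^{-c_2n}$. By Lemma 5.1, the expected number of exceptional basic zeros is at most

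$$2e^{-c_2n/2}\binom nd.$$

After a final decrease of $\delta$, this is at most $2e^{-c_2n/4}$. Thus w.o.p. there is no basic zero, and hence no solution.

If $\Sigma$ is multiplied by a factor greater than one, keep the original $f,\tilde f,C_1,e_0$. The bounds (14) and (17) persist, and the other estimates are unchanged. This proves the last assertion. □

**Corollary 5.1** Let $G\in R^{n\times n}$ and $q\in R^n$ have independent $\mathcal N(0,1/n)$ entries, and fix $\sigma\ge0$. Consider the LCP

$$x\ge0,\qquad y=(I+\sigma G)x+q\ge0,\qquad x^Ty=0.$$

a) If $\sigma<\sqrt2$, the conclusions of Theorems 3.1 and 4.1 hold. In particular, w.o.p. $I+\sigma G$ is a Q-matrix, meaning that its LCP is solvable for every right-hand side.

b) If $\sigma>\sqrt2$, then w.o.p. there is no solution.

c) If $I+\sigma G$ is replaced by $G$, then w.o.p. there is no solution.

*Proof.* Take $A_0=I$, $l=0$, $\sigma_+=\sigma$ and $\sigma_-=0$. Then $\tau=\sigma/\sqrt2$, and the signs $S$ can be omitted by the note in Section II. This gives a) and b).

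Almost surely, every solution in c) has a nonsingular basis and strictly positive basic variables. Solvability therefore persists for $G+I/\sigma$, and hence for $I+\sigma G$, when $\sigma$ is large. The bound in Theorem 5.1 is uniform over $\sigma\ge2$. Fatou's lemma, with $n$ fixed and $\sigma\to\infty$, gives c). □

NOTE: For the absolute value equation $Aw+\sigma G|w|=q$, with $G$ and $q$ as above, take $\sigma_\pm=\sigma$ and $\sigma_{+-}=-\sigma^2$. For every deterministic square $A$ with singular values in $[1/\kappa,\kappa]$, the threshold is $\sigma=\sqrt n/\|A^{-1}\|_F$.

## VI. CONCLUSIONS

For the square Gaussian model (2), away from correlation $+1$, existence of a solution, uniqueness, a dimension-free global error bound and exact solution by $O(\log\log n)$ linear solves all have the same threshold, $\tau=1$. It is governed by the Frobenius norm of the inverse nominal matrix and can lie well beyond the monotone range. Existence for $\tau\le\tau_0<1$ extends to every underdetermined shape. Under (A), the solvability threshold remains exactly 1 when $n-d=o(n)$.

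We have not determined the threshold when $n-d$ is a fixed fraction of $n$, the behavior at $\tau=1$, or the effect of non-Gaussian noise. For the Lotka–Volterra LCP with prescribed growth rates, Corollary 5.1 gives existence of an equilibrium for $\sigma<\sqrt2$, but it does not establish uniqueness or dynamical stability.
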